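\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}

\begin{document}
\title{Near-optimal linear time logic control of linear systems with disturbances and partial observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Zhu and Yang showed that a winning strategy of a finite abstraction yields a temporal logic controller for a stable, fully observed linear system with disturbances.
This paper gives an explicit construction and a quantitative converse, which also cover unstable and partially observed systems.
We consider compact convex constraints, an initial set with interior, and specifications that confine the state to a polytope.
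We assume that the channel from disturbances to measurements has no invariant zero on the imaginary axis, and that some controller keeps the state bounded under small perturbations.
Both conditions are automatic for stable, fully observed systems.
Then the best robustness margin over all causal controllers, if positive, is approached by finite-state sampled controllers, against the same disturbances and with the same input bounds.
For rational polytopic data it can be computed to any precision.
With sampling period $\tau$, the loss is $O(\tau^{1/n})$ in dimension $n$, and has the optimal order $\tau$ under state feedback.
Neither condition can be dropped.
\end{abstract}

\section{Introduction}
A common way to design a controller for a temporal logic specification is to replace the plant by a finite abstraction, solve a game on the abstraction, and carry the winning strategy back to the plant.
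Such a method is sound if the resulting controller is always correct, and complete if it succeeds whenever a controller exists.
Without completeness, a lost game says nothing about the plant.

For asymptotically stable systems with disturbances, Pola and Tabuada construct finite abstractions that are alternatingly approximately bisimilar to the sampled system~\cite{PT}.
Zhang, Zhu and Yang use them for the logic LTL$_{-X}$ in continuous time. Their main result~\cite[Theorem~5]{ZZY} may be summarized as follows.
\begin{center}
\textit{If the abstraction of a stable, fully observed linear system enforces a suitably strengthened formula, then some sampled controller enforces the original formula.}~($*$)
\end{center}
They leave the construction of this controller open. Moreover, ($*$) does not say when its premise holds, or how much is lost by sampling and abstraction.

Later work treats completeness in several ways.
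For nonlinear systems with state feedback, Liu proves that a fine abstraction is winning if a discrete-time or sample-and-hold controller succeeds against \emph{strictly larger} disturbances~\cite{Liu17,Liu19}. He removes this gap for nominal systems that are locally controllable~\cite{Liu21}.
Rungger and Tabuada approximate invariant sets of controllable discrete-time linear systems, at the price of changing both state and input constraints~\cite{RT}.
Saoud et al.\ point out that a disturbance gap leaves the problem for the original system unanswered, and give complete pairs of abstractions for discrete-time monotone systems with lower-closed specifications~\cite{Saoud}.
For output feedback, sound methods are available~\cite{MOS,KZZ}. The procedure of Majumdar, Ozay and Schmuck is also complete, but only relative to the existence of a suitable finite abstraction~\cite{MOS}.
For classical performance criteria, the convergence of the sampled-data optimum is studied by Oishi~\cite{Oishi}.

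This paper compares a finite abstraction of a linear system with \emph{all} causal continuous-time controllers that use the same sensors.
The constraint sets are compact and convex, the initial set has interior, and the specification confines the state to a polytope.
We impose two conditions which do not involve the formula: (Z) there is no invariant zero on the imaginary axis, and (R) some controller keeps the state bounded under small perturbations.
Theorem~\ref{th:main} then gives the following for small $\tau$.
\begin{center}
\textit{If any causal controller enforces a specification with margin $\rho+K\tau^{1/d}$, then the abstraction yields a finite-state controller with period $\tau$ that enforces it with margin $\rho$.}
\end{center}
Here $d$ is the state dimension in general, and $d=1$ for state feedback or when noise enters every output direction.
The input, disturbance and initial sets are the same on both sides.
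Consequently, the optimal margin can be approximated effectively for rational polytopic data (Theorem~\ref{th:compute}).
Condition (Z) always holds under state feedback and (R) always holds for stable systems, so no further hypothesis is needed in the setting of ($*$).
To our knowledge, no earlier result gives this completeness for unstable or partially observed linear systems with disturbances.
Unlike~\cite{Liu17,Liu19}, our argument depends on linearity.

Several ingredients are known.
The abstraction is the Euler grid of~\cite{Liu19} with observations added, and margins are handled as in~\cite{ZZY,FP}.
The proof uses purified outputs~\cite{BBN}, a simulated guide in the sense of Krasovskii and Subbotin~\cite{KS}, parity relations from fault detection~\cite{CW}, and convex combinations of controllers, which are familiar in constrained control~\cite{BM}.
The new step is Proposition~\ref{pro:shadow}. It turns an arbitrary causal controller, which need not be continuous or robust in any sense, into an abstract strategy whose outcomes follow its trajectories for all time.

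Section~\ref{sec:pre} introduces systems, controllers and abstractions, and Section~\ref{sec:logic} introduces the logic.
Section~\ref{sec:transform} passes from causal controllers to abstract strategies.
Section~\ref{sec:controller} passes back and proves the main theorems.
Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\|\cdot\|_\infty$ for the supremum norm of a function, and $\mathcal B_\rho(x)$ for the closed ball of radius $\rho$ around $x$.
A signal is a measurable, locally bounded function of $t\geq0$.
The symbol $\partial$ stands for $d/dt$.
For the matrix $A$ below, we put $(\I w)(t)=\int_0^te^{A(t-s)}w(s)\,ds$.

\subsection{Linear systems with disturbance inputs and measured outputs}
We study the system
\begin{equation*}
\Sigma:\quad \dot x=Ax+Bu+Gv,\quad y=Cx+De,\qquad x(0)\in X_0,\ u\in U,\ v\in V,\ e\in E,
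\end{equation*}
with state $x\in\R^n$, measurement $y\in\R^p$, control $u$, disturbance $v$ and sensor noise $e$.
\emph{State feedback} is the case $C=I$, $D=0$.

\textbf{Convention.} \textit{The sets $X_0,U,V,E$ are non-empty, compact and convex, and $X_0,V,E$ have non-empty interior.}\footnote{For $V$ and $E$, having interior is only a normalization. Parametrize their affine hulls, subtract the constant offset from $y$, and absorb the constant drift into an extra control coordinate fixed at $1$.}

\begin{definition}
Let $r\geq0$. An \emph{$r$-scenario} consists of a point $x_0$ within distance $r$ of $X_0$, signals $v,e$ with values in $V,E$, and signals $w_1,w_2$ bounded by $r$. Its \emph{free state} and \emph{free output} are
\[
z(t)=e^{At}x_0+\I(Gv+w_1)(t),\qquad y^0=Cz+De+w_2 .
\]
A $0$-scenario is simply called a \emph{scenario} and is written $(x_0,v,e)$.
\end{definition}

\begin{definition}
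A \emph{causal controller} is a map $\gamma$ from $\R^p$-valued signals to $U$-valued signals such that, for every $t$, arguments that agree on $[0,t)$ have images that agree almost everywhere on $[0,t)$.
Its trajectory in an $r$-scenario is $x=z+\I B\gamma(y^0)$. Unless $r$ is mentioned, trajectories refer to $r=0$.
\end{definition}

Since $y^0=y-C\I Bu$, every causal feedback law whose closed loop is uniquely solvable on each interval $[0,t)$ has this form.\footnote{A causal map given only on free outputs of scenarios extends to all signals: follow it as long as the past of the argument is the past of such an output, and apply a constant input afterwards.}
So does the law $u=-v$, when $-V\subseteq U$ and the past of $y^0$ determines that of $v$.
Following~\cite{ZZY}, a \emph{$\tau$-controller} is one whose input on $[k\tau,(k+1)\tau)$ is determined by $y(0),y(\tau),\dots,y(k\tau)$.

\subsection{Finite abstraction of $\Sigma$}
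Fix a bounded polytope $X\subset\R^n$ and an integer
\[
M\geq1+e^{\|A\|}\Big(\|A\|\big(1+\max_{x\in X}\|x\|\big)+\max_{u\in U}\|Bu\|+\max_{v\in V}\|Gv\|+1\Big),
\]
and put $c=2+\|C\|+\|A\|M$. For $0<\tau\leq1$, let $\eta=\tau^2$, and let $U_\tau\subseteq U$ be a finite set such that every point of $U$ is within $\tau$ of $U_\tau$.

\begin{definition}\label{def:abs}
The \emph{abstraction} $T_\tau$ has states $Q=X\cap\eta\mathbb Z^n$ and actions $U_\tau$. For $q\in Q$, $q'\in\eta\mathbb Z^n$, $o\in\eta\mathbb Z^p$ and $a\in U_\tau$:

(1) $q'$ is initial if it is within $2\eta$ of $X_0$;

(2) $o$ is an observation of $q$ if $\|o-Cq-De\|\leq c\eta$ for some $e\in E$;

(3) $q\xrightarrow{a}q'$ if $\|q'-q-\tau(Aq+Ba+Gv)\|\leq c\eta$ for some $v\in V$.
\end{definition}

The set $O$ of all observations is finite. A \emph{control strategy} is a map $f:O^+\to U_\tau$.
An \emph{outcome} of $f$ is a sequence $q_0o_0a_0q_1o_1a_1\cdots$ in which $q_0$ is initial, $o_k$ is an observation of $q_k$, $a_k=f(o_0\cdots o_k)$ and $q_k\xrightarrow{a_k}q_{k+1}$.
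It stops at the first $q_k\notin X$, and is infinite if there is none.

\section{Linear temporal logic LTL$_{-X}$ with margins}\label{sec:logic}
A literal is an open or closed half-space, or $\R^n$ (true), or $\emptyset$ (false).
Formulas are built from literals by $\wedge$, $\vee$, until $\mathbf U$ and release $\tilde{\mathbf U}$.
As usual, $\Diamond\psi=\mathrm{true}\,\mathbf U\psi$ and $\Box\psi=\mathrm{false}\,\tilde{\mathbf U}\psi$.
Sequences carry the standard semantics.
For signals we use that of~\cite{ZZY}: $\psi_1\mathbf U\psi_2$ holds at $t$ if, for some $t_2>t_1\geq t$,

(a) $\psi_1$ holds on $[t,t_1)$ and $\psi_2$ holds at $t_1$, or

(b) $\psi_1$ holds on $[t,t_1]$ and $\psi_2$ holds on $(t_1,t_2]$.

\noindent Release is the Boolean dual of until.
For $\rho\geq0$, we write $x\models_\rho\psi$ if the signal or sequence $x$ satisfies $\psi$ at time $0$ when each literal $\ell$ is read as $\{x':\mathcal B_\rho(x')\subseteq\ell\}$.
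This is satisfaction of the transformed formula $tr_\rho(\psi)$ of~\cite{ZZY}.

\begin{definition}
A \emph{specification} is a formula $\varphi=\varphi_0\wedge\Box X$, where $\varphi_0$ is arbitrary.
A causal controller \emph{enforces $\varphi$ with margin $\rho$} if $x\models_\rho\varphi$ for all its trajectories.
The \emph{optimal margin} $\rho^*(\varphi)$ is the supremum of all enforceable margins, and is $0$ if there is none.
A control strategy \emph{wins with margin $\rho$} if all its outcomes are infinite and satisfy $q_0q_1\cdots\models_\rho\varphi$.
\end{definition}

If $A$ is Hurwitz, all trajectories lie in one bounded set, so the conjunct $\Box X$ is no restriction when $X$ is large.
The next lemma is a two-sided form of~\cite[Theorem~2]{ZZY}.

\begin{lemma}\label{lem:logic}
Let $\sigma=q_0q_1\cdots$ and suppose that $\|x(t)-q_k\|\leq\varepsilon$ whenever $k\tau\leq t<(k+1)\tau$.
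Then $\sigma\models_{\rho+\varepsilon}\psi$ implies $x\models_\rho\psi$, and $x\models_{\rho+\varepsilon}\psi$ implies $\sigma\models_\rho\psi$.
\end{lemma}
\begin{IEEEproof}
Let $s(t)=q_{\lfloor t/\tau\rfloor}$. For a fixed margin, a formula holds at time $t$ of $s$ if and only if it holds at position $\lfloor t/\tau\rfloor$ of $\sigma$.
We prove this by induction, where by duality only until needs attention.
By the induction hypothesis, the truth values of $\psi_1,\psi_2$ are constant on each interval $[k\tau,(k+1)\tau)$, so (b) implies (a).
A witness $t_1$ for (a) gives the discrete witness $\lfloor t_1/\tau\rfloor$, and a discrete witness $j$ gives $t_1=\max\{t,j\tau\}$.

Now $\|s-x\|_\infty\leq\varepsilon$. Hence a literal that holds with margin $\rho+\varepsilon$ for one of these signals at time $t$ holds with margin $\rho$ for the other.
All four connectives are monotone in the truth sets of their arguments, and the lemma follows.
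\end{IEEEproof}

\section{Transforming causal controllers into control strategies}\label{sec:transform}
Consider the pencil
\[
P(s)=\begin{pmatrix}sI-A&-G&0\\ C&0&D\end{pmatrix},
\]
so that the equations of $\Sigma$ read $P(\partial)(x,v,e)=(Bu,y)$. Our two conditions are the following.

\textit{(Z) The rank of $P(s)$ is constant on the imaginary axis.}

\textit{(R) There are $r,R>0$ and a causal controller $\kappa$ whose trajectories in all $r$-scenarios satisfy $\|x\|_\infty\leq R$.}

Under state feedback the rank is always $n+\operatorname{rank}G$, so (Z) holds.
If $A$ is Hurwitz, a constant input gives (R).
Two examples show that, when either condition fails, fast sampling need not recover what a causal controller achieves.

\begin{example}\label{ex:Z}
Let $\dot x_1=x_2+u$, $\dot x_2=-x_1-x_2+v$ and $y=x_2$, with $X_0=[-1,1]^2$, $U=[-7,7]$, $V=[-6,6]$ and $X=[-2,2]\times[-8,8]$.
Here $A$ is Hurwitz, but $P$ loses rank at $s=0$.
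The feedback $u=-y$ keeps $x_1$ constant and $|x_2|\leq7$, so it enforces $\Box X$ with margin $1$.

Given $\tau>0$ and a positive integer $m$, put $z_2(t)=\frac5{m\tau}(1-\cos\frac{2\pi t}\tau)$ on $[0,m\tau]$ and $z_2=0$ afterwards, and put $z_1(t)=\int_0^tz_2$.
This is the free state for $x_0=0$ and $v=\dot z_2+z_2+z_1$, and $|v|\leq6$ for large $m$.
Since $z_2(k\tau)=0$ for all $k$, a $\tau$-controller applies the same input as in the zero scenario.
The two values of $x_1(m\tau)$ differ by $5$. So no $\tau$-controller enforces $\Box X$.
\end{example}

\begin{example}\label{ex:R}
Let $\dot x_1=x_2$, $\dot x_2=-x_1+u+v$ and $y=x$, with $X_0=[-1,1]^2$ and $U=V=[-1,1]$.
Condition (Z) holds, and $u=-v$ enforces $\Box[-3,3]^2$ with margin $1$.

Suppose that $u$ is constant on each sampling interval. Put $s=t-\tau/2$ and $v=\operatorname{sign}\sin s$.
Then $H=x_2\sin s-x_1\cos s$ satisfies $\dot H=(u+v)\sin s\geq0$.
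By recurrence of circle rotations, infinitely many of the times $\tau/2+j\pi$ lie within $\tau/4$ of the midpoint of a sampling interval.
On the interval of radius $\min\{\tau/4,1\}$ around such a time, $u\sin s$ has integral zero, so $H$ gains a fixed positive amount.
Thus no sample-and-hold controller, of any period $\tau$, keeps the state bounded.
\end{example}

\subsection{Transforming approximate solutions into exact ones}
An outcome of $T_\tau$ satisfies the equations of $\Sigma$ only approximately, whereas a causal controller gives guarantees only on exact data.
The next lemma supplies a filter that repairs the data.
From now on, $d=1$ under state feedback or if $D$ has full row rank, and $d=n$ otherwise.
For a smooth function $g=(g_1,g_2)$ with values in $\R^n\times\R^p$, put
\[
|g|_d=\max\big\{\|g_1^{(i)}\|_\infty,\ \|g_2^{(j)}\|_\infty:\ 0\leq i<d,\ 0\leq j\leq d\big\}.
\]

\begin{lemma}\label{lem:pencil}
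Assume (Z). There are a polynomial matrix $\Pi$ with $\Pi P=P$ and a constant $K_1$ with the following property.
For every interval $J=[0,T]$ or $[0,\infty)$ and every smooth $g$ on $J$ with $|g|_d<\infty$, there is a smooth $\xi$ on $J$ such that
\[
P(\partial)\xi=\Pi(\partial)g,\qquad\|\xi\|_\infty\leq K_1|g|_d .
\]
\end{lemma}
\begin{IEEEproof}
We begin with a standard fact. If $\Lambda$ has no imaginary eigenvalue, then $\dot\zeta=\Lambda\zeta+w$ has a solution on $J$ bounded by a constant times $\|w\|_\infty$, with a constant independent of $J$.
Indeed, integrate the stable part forward from $0$ and the antistable part backward from the right end of $J$, which may be infinite.

\textbf{Case 1}. State feedback. Choose $G^+$ with $GG^+G=G$, and define
$Y(s)g=(g_2,\ G^+((sI-A)g_2-g_1),\ 0)$.
Then $PYP=P$, so $\Pi=PY$ and $\xi=Y(\partial)g$ are as required.

\textbf{Case 2}. $D$ has a right inverse $D^+$. By (Z), the matrix $(sI-A,\ G)$ has full row rank on the imaginary axis. Hence $A+GF$ has no imaginary eigenvalue for some $F$.
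Solve $\dot\zeta=(A+GF)\zeta+g_1$ as above, and take $\Pi=I$ and $\xi=(\zeta,F\zeta,D^+(g_2-C\zeta))$.

\textbf{Case 3}. Otherwise $d=n$. By Kronecker's theorem~\cite[Ch.~XII]{Gant}, there are invertible real matrices $S,W$ such that $SP(s)W$ is block diagonal, with blocks of the forms
\[
sI-\Lambda,\qquad L_k(s),\qquad L_k(s)^T,\qquad I-s\Gamma_k .
\]
Here $L_k$ is the $k\times(k+1)$ matrix with $s$ on the diagonal and $1$ on the superdiagonal, and $\Gamma_k$ is the nilpotent Jordan block of size $k+1$. The value $k=0$ is allowed.
The coefficient of $s$ in $P$ has rank $n$, so $k\leq n$ in each block.
It suffices to treat each block separately, with $w$ denoting the corresponding component of $Sg$, and to transform back.

Only the blocks $sI-\Lambda$ have non-constant rank. So (Z) says that $\Lambda$ has no imaginary eigenvalue, and the opening fact applies with $\Pi=I$.

For $L_k$, take $\Pi=I$. The equations are $\dot\xi_i+\xi_{i+1}=w_i$ for $i\leq k$. Choose $\xi_{k+1}$ as a stabilizing linear feedback for this chain of integrators, and start from zero.

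The last $k$ rows of $L_k^T$ form a unit triangular matrix whose inverse has degree less than $k$. This gives a left inverse $Y$ of $L_k^T$ of degree less than $n$. Take $\Pi=L_k^TY$ and $\xi=Y(\partial)w$.

For $I-s\Gamma_k$, take $\Pi=I$ and $\xi=\sum_{j=0}^k\Gamma_k^jw^{(j)}$.
The vector $(g_1,0)$ lies in the range of the coefficient of $s$ in $P$. Its contribution to $w$ therefore lies in the range of $\Gamma_k$ and is annihilated by $\Gamma_k^k$.
So $g_1$ is differentiated at most $n-1$ times, and $g_2$ at most $n$ times.
\end{IEEEproof}

The function $\xi$ may depend on the future of $g$. It will appear only in the analysis; the strategy uses only the local operator $\Pi(\partial)$.

\subsection{Transforming controllers of $\Sigma$ into strategies of $T_\tau$}
The strategy below feeds smoothed and repaired observations to the given controller $\gamma$.
In an unstable system, the errors caused by this repair would grow.
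We therefore give a small share $\theta$ of the input to the controller $\kappa$ of (R), and let it handle these errors magnified by $1/\theta$.

\begin{proposition}\label{pro:shadow}
Assume (Z) and (R). There are $K_0,\tau_0>0$, depending only on $\Sigma$ and $X$, such that the following holds for $0<\tau\leq\tau_0$.
For every causal controller $\gamma$ whose trajectories stay in $X$, there is a control strategy $f$ of $T_\tau$ such that each outcome of $f$ admits a trajectory $x_\gamma$ of $\gamma$ with
\[
\|q_k-x_\gamma(t)\|\leq K_0\tau^{1/d}
\]
for all $q_k$ in the outcome and all $t\in[k\tau,(k+1)\tau]$.
\end{proposition}
\begin{IEEEproof}
Put $N=\lceil\tau^{1/d-1}\rceil$ and $h=N\tau$. Then $\tau\leq h\leq2\tau^{1/d}$ and $\tau\leq h^d$.
Put $\lambda=L_1h$ and $\theta=L_2h$, where $L_1$ and then $L_2$ are fixed below. We take $\tau_0$ so small that $h,\lambda,\theta\leq1$.
All $O(\cdot)$ bounds are uniform in $\tau$, $\gamma$, the outcome and time. They involve $L_i$ only after $L_i$ has been fixed.

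Fix a smooth probability density $\chi$ supported in $(0,1)$, and write
\[
\bar\psi(t)=\int_0^1\chi(s)\psi(t+hs)\,ds .
\]
This averaging commutes with $\partial$ and preserves values in a closed convex set. Moreover, $\|\bar\psi^{(j)}\|_\infty=O(h^{-j}\|\psi\|_\infty)$.
Fix interior points $x^\circ,v^\circ,e^\circ$ of $X_0,V,E$, and let $y^\circ$ be the free output of this constant scenario.

\textbf{The strategy.}
Let $a(t)=a_k$ on $[k\tau,(k+1)\tau)$, and let $o(t)$ be the piecewise linear function with $o(k\tau)=o_k$.
For $k\leq N$, the strategy plays a fixed action.
At a step $k>N$ it knows $\bar a$ and $\bar o$ on $[0,(k-N)\tau]$. On this interval it forms
\begin{align}
(w',y')&=\Pi(\partial)(B\bar a,\bar o),\notag\\
y_\gamma&=(1-\lambda)(y'-C\I w')+\lambda y^\circ,\qquad u_\gamma=\gamma(y_\gamma),\notag\\
y_\kappa(t)&=\theta^{-1}\big[\bar o-(1-\theta)(y_\gamma+C\I Bu_\gamma)\big](t)-Ce^{A(t-t')}(\I Bu_\kappa)(t'),\label{eq:yk}\\
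u_\kappa&=\kappa(y_\kappa),\qquad u=(1-\theta)u_\gamma+\theta u_\kappa,\label{eq:u}
\end{align}
where $t'=\tau\lfloor t/\tau\rfloor$.
On each sampling interval, (\ref{eq:yk}) uses $u_\kappa$ only on earlier intervals, so the definition is not circular.
By causality, the functions formed at step $k$ extend those formed earlier, up to null sets.
Since $U$ is convex, $u$ takes values in $U$.
Let $a_k^*$ be the mean of $u$ over $[(k-N-1)\tau,(k-N)\tau]$. The strategy plays an action $a_k\in U_\tau$ with $\|a_k-a_k^*\|\leq\tau$.
For $k\leq N$, put $a_k^*=a_k$.

Now fix an outcome. Consecutive states differ by $O(\tau)$, and trajectories of $\gamma$ have bounded speed.
If the outcome stops at $q_m$ with $m\leq N+1$, any trajectory that starts within $2\eta$ of $q_0$ is as required.
Otherwise let $J=[0,(m-1-N)\tau]$ if it stops at $q_m$, and $J=[0,\infty)$ if it is infinite.
All the functions above are defined on $J$.

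Choose witnesses $e_k,v_k$ for (2) and (3) of Definition~\ref{def:abs}.
Interpolate $q_k,e_k$ linearly and $v_k,a_k^*$ by step functions. Then, almost everywhere,
\[
P(\partial)(q,v,e)=(Ba,o)+g,\qquad g_1=O(\tau),\quad g_2=O(\tau^2).
\]
After averaging, we have on $J$
\begin{equation}\label{eq:avg}
P(\partial)(\bar q,\bar v,\bar e)=(B\bar a,\bar o)+\bar g,\qquad
|\bar g|_d=O(\tau h^{1-d}+\tau^2h^{-d})=O(h).
\end{equation}

\textbf{Claim 1}. For a suitable $L_1$, the function $y_\gamma$ agrees on $J$ with the free output of a scenario $(\hat x_0,\hat v,\hat e)$ such that $\hat x_0-\bar q(0)$, $\hat v-\bar v$ and $\hat e-\bar e$ are $O(h)$ on $J$.

Apply Lemma~\ref{lem:pencil} to $\bar g$, and put $(q',v',e')=(\bar q,\bar v,\bar e)-\xi$, where $\xi=O(h)$. By $\Pi P=P$ and (\ref{eq:avg}),
\[
P(\partial)(q',v',e')=\Pi(\partial)\big(P(\partial)(\bar q,\bar v,\bar e)-\bar g\big)=(w',y').
\]
That is, $\dot q'=Aq'+Gv'+w'$ and $y'=Cq'+De'$. Hence
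\[
y'-C\I w'=C\big(e^{At}q'(0)+\I Gv'\big)+De'.
\]
By linearity, $y_\gamma$ is the free output of
\[
(\hat x_0,\hat v,\hat e)=(1-\lambda)(q'(0),v',e')+\lambda(x^\circ,v^\circ,e^\circ).
\]
Since $v'=\bar v+O(h)$, we have $\hat v=(1-\lambda)\bar v+\lambda(v^\circ+O(1/L_1))$. This lies in $V$ if $L_1$ is large.
The same argument gives $\hat e\in E$, and also $\hat x_0\in X_0$, because $q'(0)$ is within $O(h)$ of $X_0$.
Fix such an $L_1$ and extend $\hat v,\hat e$ beyond $J$ by $v^\circ,e^\circ$. The claim follows.

Let $x_\gamma$ be the trajectory of $\gamma$ in this scenario. By causality, on $J$ we have
\begin{equation}\label{eq:guide}
\dot x_\gamma=Ax_\gamma+Bu_\gamma+G\hat v,\qquad y_\gamma+C\I Bu_\gamma=Cx_\gamma+D\hat e .
\end{equation}

\textbf{Claim 2}. The function $b(t)=\int_0^tB(\overline{a^*}-u)$ is $O(h)$ on $J$.

Averaging changes the primitive of a bounded function by $O(h)$. By the definition of $a_k^*$,
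\[
\int_{(N+1)\tau}^{k\tau}a^*=\int_0^{(k-N-1)\tau}u\qquad(k>N).
\]
As $a^*$ and $u$ take values in $U$, their primitives also differ by $O(h)$. This proves the claim.

\textbf{Claim 3}. For a suitable $L_2$, the function
\begin{equation}\label{eq:xk}
x_\kappa=\theta^{-1}\big(\bar q-b-(1-\theta)x_\gamma\big)
\end{equation}
is bounded by $R$ on $J$.

By (\ref{eq:avg}), Claim~2 and $\|a-a^*\|_\infty\leq\tau$,
\[
\partial(\bar q-b)=A(\bar q-b)+Bu+G\bar v+O(h),\qquad \bar o=C(\bar q-b)+D\bar e+O(h).
\]
Subtract $1-\theta$ times (\ref{eq:guide}), use Claim~1, and divide by $\theta$.
Note also that $e^{A(t-t')}(\I Bu_\kappa)(t')=(\I Bu_\kappa)(t)+O(\tau)$. We obtain
\begin{equation}\label{eq:reserve}
\begin{aligned}
x_\kappa(0)&=\hat x_0+O(h/\theta),\\
\dot x_\kappa&=Ax_\kappa+Bu_\kappa+G\bar v+O(h/\theta),\\
y_\kappa&=C(x_\kappa-\I Bu_\kappa)+D\bar e+O(h/\theta).
\end{aligned}
\end{equation}
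The constants here do not depend on $L_2$, and $h/\theta=1/L_2$. Fix $L_2$ so that the three errors are at most $r$.
Then, on $J$, the functions $x_\kappa-\I Bu_\kappa$ and $y_\kappa$ are the free state and free output of an $r$-scenario, which we extend arbitrarily beyond $J$.
Since $u_\kappa=\kappa(y_\kappa)$, the function $x_\kappa$ agrees on $J$ with the trajectory of $\kappa$ in that $r$-scenario. So (R) gives the claim.

Finally, (\ref{eq:xk}) gives $\bar q-x_\gamma=b+\theta(x_\kappa-x_\gamma)=O(h)$ on $J$.
The functions $q$ and $x_\gamma$ have bounded speed, $\bar q-q=O(h)$, and every time occurring in the proposition is within $h+2\tau$ of $J$.
As $h\leq2\tau^{1/d}$, the estimate follows.
\end{IEEEproof}

\section{Near-optimal controller of $\Sigma$ derived from the finite abstraction}\label{sec:controller}
The strategy just constructed may need infinite memory. It serves only to show that the game can be won.
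A finite-state strategy is then found by the usual method for games with incomplete information~\cite{KV}.

\begin{lemma}\label{lem:finite}
If some control strategy of $T_\tau$ wins with margin $\rho$, then a finite-state one does.
Given $T_\tau$, $\varphi$ and the truth values of the literals on $Q$, one can decide whether this is the case and construct the strategy.
\end{lemma}
\begin{IEEEproof}
Call a word $o_0a_0o_1a_1\cdots$ bad if some sequence $q_0q_1\cdots$ compatible with it under Definition~\ref{def:abs} either leaves $X$, or is infinite and does not satisfy $\varphi$ with margin $\rho$.
A nondeterministic B\"uchi automaton recognizes the bad words, by guessing the $q_k$ and running an automaton for the negation of $\varphi$.
A strategy wins exactly when it produces no bad word.
The B\"uchi--Landweber theorem~\cite{BL} states that, in a game with finite alphabets and an $\omega$-regular winning condition, one player has a finite-state winning strategy, and that this player and strategy are computable. The lemma follows.
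\end{IEEEproof}

\begin{definition}
The controller \emph{derived from} a control strategy $f$ rounds $y(k\tau)$ to a nearest point $o_k$ of $\eta\mathbb Z^p$ and holds the input $f(o_0\cdots o_k)$ on $[k\tau,(k+1)\tau)$.
A rounded value outside $O$ is replaced by a fixed element of $O$.
\end{definition}

\begin{proposition}\label{pro:sound}
If $f$ wins with margin $\rho+M\tau$, then the trajectories of the derived controller satisfy $x\models_\rho\varphi$ in all $\eta$-scenarios.
\end{proposition}
\begin{IEEEproof}
Let $q_k$ be a grid point nearest to $x(k\tau)$. Then $q_0$ is initial.
Suppose that $q_0o_0a_0\cdots q_k$ begins an outcome. Since all outcomes are infinite, $q_k\in X$.
Gronwall's inequality gives $\|\dot x\|\leq M-1$ on $[k\tau,(k+1)\tau]$, and hence $\|x(t)-q_k\|\leq M\tau$ there.
Let $v_k\in V$ be the mean of $v$ on this interval. The rounded measurement and the next grid point satisfy
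\begin{align*}
\|o_k-Cq_k-De(k\tau)\|&\leq\eta/2+\|C\|\eta/2+\eta\leq c\eta,\\
\|q_{k+1}-q_k-\tau(Aq_k+Ba_k+Gv_k)\|&\leq\eta+\|A\|M\tau^2+\tau\eta\leq c\eta .
\end{align*}
By induction, the whole sequence is an outcome of $f$. Now apply Lemma~\ref{lem:logic} with $\varepsilon=M\tau$.
\end{IEEEproof}

In particular, (R) is \emph{necessary} for $T_\tau$ to be won with margin $M\tau$, whatever the specification.
Combining the two directions gives the main theorem.

\begin{theorem}\label{th:main}
Let $\Sigma$ satisfy the Convention, (Z) and (R), and let $X$ be a bounded polytope.
Put $d=1$ under state feedback or if $D$ has full row rank, and $d=n$ otherwise.
There are $K,\tau_0>0$ such that the following holds for all $0<\tau\leq\tau_0$, all $\rho\geq0$ and all specifications $\varphi=\varphi_0\wedge\Box X$.
If some causal controller enforces $\varphi$ with margin $\rho+K\tau^{1/d}$, then

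(1) $T_\tau$ has a finite-state control strategy that wins with margin $\rho+M\tau$, and

(2) the controller derived from any such strategy enforces $\varphi$ with margin $\rho$, even in all $\tau^2$-scenarios.
\end{theorem}
\begin{IEEEproof}
Put $K=K_0+M$ and apply Proposition~\ref{pro:shadow} to the given controller.
The balls of radius $K_0\tau^{1/d}$ around its trajectories lie in $X$, so every outcome of $f$ is infinite.
By Lemma~\ref{lem:logic}, $f$ wins with margin $\rho+M\tau^{1/d}\geq\rho+M\tau$.
Lemma~\ref{lem:finite} gives (1), and Proposition~\ref{pro:sound} gives (2).
\end{IEEEproof}

\textbf{Remark 1}:
In~\cite{ZZY}, $A$ is Hurwitz and the state is measured, but $U$ and $V$ need not be convex. Theorem~\ref{th:main} extends to that case, with $d=1$, if $T_\tau$ is built from their convex hulls.
An action $a$ is then implemented by a $U$-valued step function with mean $a$, which leaves the proof of Proposition~\ref{pro:sound} unchanged.
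A controller $\gamma$ designed for $V$ is adapted to the convex hull as follows.
The free state reveals $Gv$. Choose a $V$-valued step function $v'$ such that the integral of $Gv'$ over each sampling interval after the first equals that of $Gv$ over the preceding one, and feed $\gamma$ with the free state of $(x_0,v')$.
The primitive of $G(v-v')$ is $O(\tau)$. Integration by parts and stability give $\I G(v-v')=O(\tau)$, so only $K$ changes.

\begin{theorem}\label{th:compute}
There is an algorithm with the following behavior.
Its input is a system satisfying the Convention, (Z) and (R), with rational matrices and rational polytopes $X_0,U,V,E$, a specification $\varphi$ with rational coefficients, and a rational $\varepsilon>0$.
It returns $\rho$ with $\rho\leq\rho^*(\varphi)\leq\rho+\varepsilon$ and, if $\rho>0$, a finite-state controller that enforces $\varphi$ with margin $\rho$.
No witness for (R) has to be supplied.
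\end{theorem}
\begin{IEEEproof}
For rational $\tau$, the abstraction is computable by linear programming.
Enumerate the pairs of positive integers $i,j$. For each pair, use Lemma~\ref{lem:finite} to test whether the abstraction $T_{1/i}$ built on $[-j,j]^n$, with its own constant $M$, is won for $\Box[-j,j]^n$ with margin $M/i$.
By Theorem~\ref{th:main} applied to $\kappa$, the test succeeds when $j\geq R+1$ and $i$ is large.
When it succeeds, Proposition~\ref{pro:sound} shows that (R) holds with $r=i^{-2}$ and $R=j$.

Admissible values of $K$ and $\tau_0$ for the given $X$ can now be computed.
Indeed, the proof of Proposition~\ref{pro:shadow} obtains them from $r$, $R$, $K_1$, norms of the data, radii of balls inside $X_0,V,E$, and bounds on derivatives of $\chi$, which we take to be a standard bump function.
A value of $K_1$ is computable because the Kronecker form and the spectral splittings in Lemma~\ref{lem:pencil} can be computed with algebraic numbers.

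Choose a rational $\tau\leq\tau_0$ with $K\tau^{1/d}\leq\varepsilon/2$.
Let $\rho$ be the largest positive multiple of $\varepsilon/2$ such that $T_\tau$ is won with margin $\rho+M\tau$, or $0$ if there is none. Since $X$ is bounded, finitely many tests suffice.
Proposition~\ref{pro:sound} gives the controller and $\rho\leq\rho^*(\varphi)$.
If $\rho^*(\varphi)>\rho+\varepsilon$, then by Theorem~\ref{th:main} the test for $\rho+\varepsilon/2$ would succeed, a contradiction.
\end{IEEEproof}

Under standard assumptions, (R) excludes at most one input amplitude at which control is possible at all.
The use of a small correcting input in the proof follows~\cite{RT}.

\begin{proposition}\label{pro:amplitude}
Assume (Z), that $(A,B)$ is stabilizable, that $(C,A)$ is detectable, and that $0$ is interior to $U$.
There is $\beta^*\in[0,\infty]$ such that the system with input set $\beta U$ satisfies (R) if $\beta>\beta^*$, and can enforce no specification if $0<\beta<\beta^*$.
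\end{proposition}
\begin{IEEEproof}
Let $\beta^*$ be the infimum of those $\beta>0$ for which some $\beta U$-valued causal controller keeps all trajectories in a bounded set. The second assertion is immediate.
For the first, rescale so that $\beta=1$. Choose such a controller $\gamma$ with values in $\beta'U$, where $\beta'<1$, and choose $X$ so that $\gamma$ enforces $\Box X$ with margin $1$.

Take a stabilizing linear observer-based controller with zero initial state. View it as a map of the free output, and let $\kappa$ be this map followed by the Euclidean projection onto $U$.
There are $r,R>0$ such that, if the terms $Gv$ and $De$ are absent and $x_0,w_1,w_2$ are bounded by $r$, then the projection is inactive and $\|x\|_\infty\leq R$.

Repeat the proof of Proposition~\ref{pro:shadow} with this $\kappa$, replacing the factor $1-\theta$ by $1$ in (\ref{eq:yk}), (\ref{eq:u}) and (\ref{eq:xk}).
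For $\theta\leq1-\beta'$, the function $u$ still takes values in $U$, so Claims~1 and~2 are unchanged.
In (\ref{eq:reserve}) the terms $\hat x_0$, $G\bar v$ and $D\bar e$ now cancel, so Claim~3 holds, and $\bar q-x_\gamma=b+\theta x_\kappa=O(h)$.
Thus $T_\tau$ is won for $\Box X$ with margin $M\tau$ when $\tau$ is small. Proposition~\ref{pro:sound} now gives (R).
\end{IEEEproof}

Our last example bounds the rate of every sampled method, whether or not it uses an abstraction.

\begin{example}\label{ex:rate}
Let $X_0,U,V$ be unit cubes $[-1,1]^j$ of the appropriate dimensions, and let $\varphi=\Diamond\Box(|x_n|\leq1)\wedge\Box X$ with $X$ large.

First take $n=1$, $\dot x=-x+u+v$ and $y=x$. The law $u=-v$ shows that $\rho^*(\varphi)=1$.
Against a $\tau$-controller, the choices $v=1$ and $v=-1$ on a sampling interval lead to states $2(1-e^{-\tau})$ apart.
So the disturbance can force $|x(k\tau)|\geq1-e^{-\tau}$ for all $k\geq1$.
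Hence the order $\tau$ is optimal for state feedback.

Next take $n\geq3$, $y=(x_1,x_2)$ and
\begin{gather*}
\dot x_1=-x_1+v_1,\qquad\dot x_2=-x_2+x_1+x_3,\\
\dot x_i=-x_i+x_{i+1}\ \ (3\leq i<n),\qquad\dot x_n=-x_n+u+v_2 .
\end{gather*}
The matrix $A$ is Hurwitz. The free state and $v$ are obtained from the free output by differentiation. Hence (Z) holds, and $u=-v_2$ shows that $\rho^*(\varphi)=1$.

Put $\nu=n-2$, and let $\tau\leq1$ and $\alpha>0$. Define $z_3=\alpha\tau\sin(\tau^{-1/\nu}t)$, $z_{3+j}=(\partial+1)^jz_3$ for $j<\nu$, and $v_2=(\partial+1)^\nu z_3$.
These functions are bounded by $2^\nu\alpha$, and $z_n$ is a sinusoid of amplitude at least $\alpha\tau^{1/\nu}$.
On $[k\tau,(k+1)\tau]$, put $z_1=\beta_k\sin(\pi(t-k\tau)/\tau)$, with $\beta_k$ chosen so that $e^t(z_1+z_3)$ has integral zero there.
Then $|\beta_k|\leq5\alpha\tau$, so $v_1=\dot z_1+z_1$ satisfies $|v_1|\leq5(\pi+1)\alpha$.
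With $z_2(0)=0$, we get $z_1(k\tau)=z_2(k\tau)=0$ for all $k$.

For a small $\alpha$ depending only on $n$, both $z$ and $-z$ are free states of scenarios, and a $\tau$-controller applies the same input in both.
In one of them $\limsup_{t\to\infty}|x_n(t)|\geq\alpha\tau^{1/\nu}$.
So the exponent $1/n$ of Theorem~\ref{th:main} cannot in general be raised above $1/(n-2)$.
\end{example}

\section{Conclusion and future work}\label{sec:conclusion}
Under (Z) and (R), a sampler, a quantizer and a finite automaton come arbitrarily close to the best positive temporal logic margin of any causal controller.
For rational polytopic data, such a controller can be computed together with a bound on its distance from the optimum.
For stable, fully observed systems, this adds to the theorem of~\cite{ZZY} an explicit controller and a converse with the optimal rate, using a different abstraction.

Several questions remain.
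The best general exponent lies between $1/n$ and $1/(n-2)$ for $n\geq3$, and we have not determined it.
Examples~\ref{ex:Z} and~\ref{ex:R} show that our conditions cannot be omitted from Theorem~\ref{th:main}, but they do not settle whether $\rho^*$ is computable without them.
Finally, $T_\tau$ has on the order of $\tau^{-2n}$ states and the game is one of incomplete information, so we make no claim of practical efficiency.

\end{document}
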